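\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\norm#1{\left\| #1 \right\|}
\def\pinv#1{{#1}^{\dagger}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\def\Ein{E_{\mathrm{in}}}
\def\Ecut{E_{\mathrm{cut}}}
\def\Eisl{E_{\mathrm{isl}}}

\begin{document}

\title{A Note on Preconditioning Meshes by\\ Reweighted Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Woo~\cite{SW} showed that conjugate gradient, preconditioned by a
low-stretch spanning tree, solves a Laplacian system in
$\widetilde O(m^{1/3}\ln(1/\epsilon))$ iterations.
We prove that on an $n$-vertex mesh of any fixed dimension $d\ge2$, with
polylogarithmically bounded weights and neighborhoods, one spanning tree with new
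edge weights brings this down to $n^{o(1)}\ln(1/\epsilon)$ iterations in exact
arithmetic.
Neither the condition number nor a count of large eigenvalues can give such a bound.
Instead, the tree confines the whole spectrum to a few narrow intervals.
\end{abstract}

\section{Introduction}\label{sec:intro}

Introductions to the use of graphs as preconditioners may be found
in~\cite{BGHNT,Toledo}.
We identify a symmetric matrix with its quadratic form.
Thus the Laplacian of a connected weighted graph $G=(V,E,w)$, with $n$ vertices and
$m$ edges, is
\[
  L_G(x)=\sum_{(u,v)\in E} w(u,v)\,(x_u-x_v)^2 .
\]
A \emph{reweighted spanning tree} of $G$ is a spanning tree $T$ whose edges have been
given arbitrary positive weights.
Whatever these weights are, an iteration of the preconditioned conjugate gradient
(PCG) for $L_Gx=b$ with preconditioner $L_T$ takes $O(m)$ operations.
An iterate $x$ has \emph{accuracy} $\epsilon\le 1/2$ if
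$L_G(x-\pinv{L_G}b)\le\epsilon^2L_G(\pinv{L_G}b)$.
All arithmetic is exact.

Boman and Hendrickson~\cite{BH} obtained $m^{1/2+o(1)}\ln(1/\epsilon)$ iterations from
the low-stretch trees of Alon, Karp, Peleg and West~\cite{AKPW}.
Spielman and Woo~\cite{SW} identified the total stretch with the trace of
$L_G\pinv{L_T}$, concluded that few eigenvalues are large, and lowered the exponent to
$1/3$.
With the trees of total stretch $O(m\log n)$ in~\cite{Haj}, their bound is
$O((m\log n)^{1/3}\ln(1/\epsilon))$.
We know of no smaller exponent for a spanning tree, reweighted or not, even on the
square grid.
Further progress came from other preconditioners.
Gremban's trees~\cite{Gremban}, which have extra vertices, achieve condition number
$O(n^{1/d}\log n)$ on the $d$-dimensional grid.
Trees with extra edges, used recursively, lead to nearly linear time on every
graph~\cite{ST,KMST,JS}.

We show that, on meshes, a single spanning tree suffices to bring the exponent to zero.
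Fix $d\ge2$, and let $\Gamma_N$ be the grid on $\{0,\dots,N-1\}^d$ with unit weights.
For $2\le\rho\le n$, call a simple graph $G$ a \emph{$\rho$-mesh} if its weights lie in
$[1,\rho]$ and it comes with a partition of its vertices into nonempty sets $V_z$,
$z\in\Gamma_N$, such that
\begin{itemize}
\item each $V_z$ has at most $\rho$ vertices and induces a connected subgraph;
\item some edge joins $V_z$ to $V_{z'}$ if $z$ and $z'$ are adjacent, and none does if
  $\norm{z-z'}_\infty>\rho$.
\end{itemize}
Examples are finite-difference graphs with variable coefficients, and the unstructured
graph that joins points of $[0,N]^d$ at distance at most $\sqrt{d+3}$, when every unit
cell contains between $1$ and $\rho$ points and $\rho\ge d+3$.

Our result does not cover all graphs, and we leave that case open.
The constants are large, the tree weights need polylogarithmically many bits, and the
solver is slower than multigrid or the recursive solvers above.
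What it shows is how much plain PCG can extract from one spanning tree.

\section{Preconditioning}\label{sec:precon}

The \emph{width} of an interval $[a,b]$ of positive numbers is $b/a$.
Throughout, $c$, $C$ and implied constants depend only on $d$.
Our main theorem describes the spectrum.

\begin{theorem}\label{thm:spectrum}
Let $G$ be a $\rho$-mesh and let $\ell\ge2$ be a power of two.
Then $G$ has a reweighted spanning tree $T$ for which the nonzero eigenvalues of
$L_G\pinv{L_T}$ are covered by one interval of width $(\rho2^\ell)^{O(1)}$ and
\[
  k=O\!\left(\frac{\log^2\ell}{\ell}\,\log n\right)
\]
intervals of width $(\rho\ell)^{O(1)}$.
The ratio of the extreme nonzero eigenvalues is $n^{O(k+1)}$.
\end{theorem}

\begin{theorem}\label{thm:time}
Every $\rho$-mesh $G$ with $n\ge16$ vertices has a reweighted spanning tree with which
PCG, in exact arithmetic, solves every system $L_Gx=b$ to accuracy $\epsilon$ in
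\[
  \exp\left(O\Big(\sqrt{\log n\cdot\log(\rho\log n)}\;\log\log n\Big)\right)\ln(1/\epsilon)
\]
iterations.
\end{theorem}

The tree is explicit and can be written down in $m\log^{O(1)}n$ operations.
For polylogarithmic $\rho$, the whole solve therefore takes
\[
  n\exp\left(O\big(\sqrt{\log n}\,(\log\log n)^{3/2}\big)\right)\ln(1/\epsilon)
\]
operations.

The analysis in~\cite{SW} uses the bound of Axelsson and Lindskog~\cite{AL}, which
pays one iteration for each of the largest eigenvalues and the square root of the
condition number for the rest.
By our third result, that bound is $\Omega((N/\log N)^{1/4})$ on the grid for every
tree and all weights.

\begin{proposition}\label{prop:barrier}
Let $T$ be a reweighted spanning tree of $G=\Gamma_N$, and let
$\lambda_1\ge\dots\ge\lambda_{n-1}$ be the nonzero eigenvalues of $L_G\pinv{L_T}$.
Then $\lambda_q/\lambda_{n-1}\ge cN/(q^2\log N)$ for $1\le q\le N$.
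\end{proposition}

For positive semidefinite forms with $\ker A\subseteq\ker B$, let $\spec(B,A)$ be the
set of nonzero eigenvalues of $\pinv AB$.
Write $A\approx_\gamma A'$ if $A/\gamma\le A'\le\gamma A$.
We use three standard consequences of the Courant--Fischer theorem.
\begin{enumerate}
\item[(F1)] Changing $A$ and $B$ within a factor $\gamma$ moves each eigenvalue by a
  factor of at most $\gamma^2$.
\item[(F2)] Suppose that $A\le B\le tA$ and that two subspaces together span the whole
  space.
  If $B\le\gamma A$ on the first and $B\ge(t/\gamma)A$ on the second, then
  $\spec(B,A)\subseteq[1,\gamma]\cup[t/\gamma,t]$.
\item[(F3)] If $B(x)=\norm{Px}^2$ with $P$ onto, then $\spec(B,A)$ consists of the
  reciprocals of the eigenvalues of the form $f\mapsto\min\{A(x):Px=f\}$.
\end{enumerate}

We will build the tree by contracting \emph{batches} of edges.
If the batches receive weights of very different sizes, each contributes its own part
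of the spectrum.

\begin{lemma}\label{lem:batches}
Let $F_0,\dots,F_k$ partition the edges of a spanning tree of $G$.
Suppose that $G$ and each $F_i$ have weights in $[1,n^{O(1)}]$.
Let $G_i$ be $G$ with $F_0,\dots,F_{i-1}$ contracted, and let
$\Sigma_i=\spec(L_{F_i},L_{G_i})$.
For a suitable $\theta=n^{O(1)}$, put $L_T=\sum_i\theta^{-i}L_{F_i}$.
Then every element of $\spec(L_T,L_G)$ is within a factor $4$ of an element of
$\bigcup_i\theta^{-i}\Sigma_i$.
Moreover, $\Sigma_i\subseteq[n^{-O(1)},n^{O(1)}]$.
\end{lemma}

\begin{proof}
Use as coordinates the differences across the tree edges, multiplied by the square
roots of their weights in the $F_i$.
Let $y_i$ be the block belonging to $F_i$.
Then $L_T=\sum_i\theta^{-i}\norm{y_i}^2$, and $L_G$ has eigenvalues in
$[n^{-O(1)},n^{O(1)}]$.
Completing squares, starting with $y_k$, gives
\[
  L_G=\sum_iS_i(z_i),\qquad z_i=y_i+\sum_{j<i}C_{ij}y_j,\qquad\norm{C_{ij}}\le n^{O(1)}.
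\]
Here $S_i(y_i)$ is the minimum of $L_G$ over the later blocks when the earlier ones
vanish.
By (F3), its eigenvalues are the reciprocals of $\Sigma_i$.
The map $(\theta^{-i/2}y_i)\mapsto(\theta^{-i/2}z_i)$ is the identity plus blocks
$\theta^{-(i-j)/2}C_{ij}$ with $j<i$.
For $\theta$ a large power of $n$, these form a matrix of norm at most $1/2$.
So $L_T\approx_4\sum_i\theta^{-i}\norm{z_i}^2$, and both forms are block diagonal in
$z$ up to this factor.
\end{proof}

A contraction can be made to increase the weight of an edge.
A \emph{switch of size $\Delta$} on an edge $(u,v)$ is a new vertex $p$, joined only to
$v$, by an edge of weight $\Delta$.
To \emph{close} it is to identify $p$ with $u$.
This adds $\Delta$ to the weight of $(u,v)$.

\begin{lemma}\label{lem:switch}
Let $\widehat H$ be a connected graph $H$ with switches on some edges.
Let $F$ consist of the pairs $(u,p)$ of some of the switches, each weighted by its
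size, and let $H'$ be $H$ with the weights obtained by closing these.
Then
\[
  \spec(L_F,L_{\widehat H})\subseteq\{1\}\cup\spec(L_{H'},L_H).
\]
\end{lemma}

\begin{proof}
The other switches add independent coordinates on which $L_F$ does not depend, so we
ignore them.
Let $x$ be the vector of values on $H$.
For each switch, put $t_p=\sqrt\Delta\,(x_p-x_v)$ and $(Dx)_p=\sqrt\Delta\,(x_u-x_v)$.
Then $L_{\widehat H}=L_H(x)+\norm t^2$ and $L_F=\norm{t-Dx}^2$.
Hence $\spec(L_F,L_{\widehat H})$ is the spectrum of $I+D\pinv{L_H}D^T$.
The lemma follows because $D^TD=L_{H'}-L_H$.
\end{proof}

A \emph{schedule} on a grid is a sequence of integer edge weightings
$1=w_0\le w_1\le\dots\le w_r$.
It has \emph{width} $\gamma$ if each set $\{1\}\cup\spec(L_{w_j},L_{w_{j-1}})$ is
covered by three intervals of width $\gamma$.
A \emph{dyadic cube} of side $2^i$ is a product of intervals $[k2^i,(k+1)2^i)$.
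The heart of the paper is the next lemma, which is proved in
Sections~\ref{sec:schedules} and~\ref{sec:decoupling}.

\begin{lemma}\label{lem:band}
Let $\ell\ge2$ be a power of two.
There are $r=O(\log^2\ell)$ and $a=2^{O(\ell)}$ such that every grid whose side is a
multiple of $2^\ell$ has
\begin{enumerate}
\item[(a)] a schedule of $r$ steps and width $\ell^{O(1)}$, with weights at most $a$,
  that changes only edges inside the dyadic cubes of side $2^\ell$; and
\item[(b)] a forest $F$ whose components are those cubes, with weights in $[1,a]$, such
  that $\spec(L_F,L_{w_r})$ lies in an interval of constant width.
\end{enumerate}
\end{lemma}

The lemma coarsens a grid by a factor $2^\ell$ in only $O(\log^2\ell)$ steps.
It leaves the surviving edges untouched, so it can be applied again.
To follow the schedules we need switches, and we cut these out of the mesh as combs.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
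Take $r$ and $a\ge2^\ell$ from Lemma~\ref{lem:band}, and put $K=2^\ell$.
If $N<100ra$, regard all of $G$ as one piece and use only the batch $F_0$ defined
below.
Otherwise, let $\beta$ be the largest integer with $N/K^\beta\ge100ra$.
Cut $\Gamma_N$ into a $K^\beta\times\dots\times K^\beta$ array of boxes with sides $S$
or $S+1$, where $100ra\le S\le100Kra$.
Let $H$ be the unit grid with one vertex for each box.

For $0\le b<\beta$, contracting the dyadic cubes of side $K^b$ turns $H$ into a grid
$H_b$ whose edges are bundles of $K^{b(d-1)}$ edges.
Apply Lemma~\ref{lem:band} to each $H_b$.
For each edge $e$ of $H$, there is exactly one $b$ such that $e$ belongs to a bundle
inside a dyadic cube of side $K$ of $H_b$.
Let $\Delta_{e,1},\dots,\Delta_{e,r}$ be the increments that the schedule for $H_b$
gives this bundle.
Form $\widehat H$ by placing on $e$ a switch of size $\Delta_{e,j}$ for every nonzero
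increment.

We now find $\widehat H$ in the mesh.
Let $e=(u,v)$, where box $v$ follows box $u$ in direction $i$, and fix another
direction $i'$.
Use coordinates $z$ in box $v$ that start at zero.
Choose disjoint, nonadjacent intervals $I_1,\dots,I_r\subseteq[S/3,2S/3]$ of
$\lfloor S/4r\rfloor$ integers each.
The \emph{comb} of the $j$th switch consists of the points for which
\begin{itemize}
\item $z_{i'}\in I_j$, and all coordinates other than $z_i$ lie in $[S/3,2S/3]$; and
\item either $z_i=0$, or $z_{i'}$ is even and $z_i\le r\Delta_{e,j}$.
\end{itemize}
As $r\Delta_{e,j}\le S/100$, the combs are disjoint and nonadjacent.
Each is connected.
The rest of a box, which we call its \emph{hub}, is connected too, since from between
the teeth of a comb one can walk straight toward the middle of the box.

The hubs of adjacent boxes are joined by $\Theta(S^{d-1})$ edges of $\Gamma_N$.
The comb above is joined to the hub of $v$ by $\Theta(\Delta_{e,j}S^{d-1})$ edges, and
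to the hub of $u$ by $\Theta(S^{d-1}/r)$ edges.
There are no other contacts.
The contacts of the last kind can be routed through the hub of $v$ with constant
congestion.
Hence $L_{\Gamma_N}\approx_CS^{d-1}L_{\widehat H}$ on functions that are constant on
hubs and combs.

Replacing each point $z$ by $V_z$ turns the hubs and combs into connected \emph{pieces}
of $G$.
On functions constant on every $V_z$ we have $L_G\approx_{\rho^{O(1)}}L_{\Gamma_N}$, by
routing each edge along a lattice path of length at most $d\rho$.
Therefore
\begin{equation}\label{eq:model}
  L_G\approx_{\rho^{O(1)}}S^{d-1}L_{\widehat H}
  \quad\text{on functions constant on the pieces.}
\end{equation}

Let $F_0$ consist of a spanning tree of each piece, with unit weights.
Then $L_{F_0}\le L_G$.
Pieces and weighted degrees have size $(\rho2^\ell)^{O(1)}$, so
$L_G\le(\rho2^\ell)^{O(1)}L_{F_0}$ on functions that vanish at one chosen vertex of
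each piece.
By (F3), $\Sigma_0$ lies in an interval of width $(\rho2^\ell)^{O(1)}$.

The other batches come in groups, one for each $b=0,\dots,\beta-1$ in turn.
The first $r$ batches of a group close the switches for the $r$ steps of the schedule
for $H_b$.
The last contracts the forest of Lemma~\ref{lem:band}(b).
This leaves $H_{b+1}$ with uniform weights, together with the switches of later groups.
Every pair that we contract is joined by an edge of $G$, and we put one such edge in
the batch.
Each batch is a forest in the current graph, and one vertex remains at the end.
So the batches form a spanning tree of $G$.

Relation~\eqref{eq:model} survives contractions, which only restrict both forms to a
subspace.
By Lemmas~\ref{lem:switch} and~\ref{lem:band} and (F1), each of the $\beta(r+1)$ later
sets $\Sigma_i$ is covered by three intervals of width $(\rho\ell)^{O(1)}$.
Since $\beta\le(\log_2n)/\ell$, Lemma~\ref{lem:batches} completes the proof, after
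taking reciprocals.
\end{proof}

To turn intervals into iterations we multiply Chebyshev polynomials.
This is a classical device~\cite{Axelsson}, and a bound of the following product form
appears in~\cite{KMSSVY}.

\begin{lemma}\label{lem:cg}
Suppose that the nonzero eigenvalues of $L_G\pinv{L_T}$ lie in $[1,\kappa]$ and are
covered by intervals of widths $\gamma_1,\dots,\gamma_k$.
Then PCG reaches accuracy $\epsilon$ within
$\lceil\ln(1/\epsilon)\rceil\prod_i\big(3\sqrt{\gamma_i}\ln(2e\kappa)\big)$ iterations.
\end{lemma}

\begin{proof}
Trim the intervals so that they lie in $[1,\kappa]$ and have disjoint interiors, and
number them from left to right.
Put $D_0=1$, $d_i=\lceil\sqrt{\gamma_i}\,D_{i-1}\ln(2e\kappa)\rceil$ and
$D_i=D_{i-1}+d_i$.
Let $p_i$ be the Chebyshev polynomial of degree $d_i$ for the $i$th interval, with
$p_i(0)=1$.
Then $|p_i|$ is at most $2e^{-2d_i/\sqrt{\gamma_i}}$ on that interval, at most $1$
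between it and $0$, and at most $\kappa^{d_i}$ on $[1,\kappa]$.
So on the $i$th interval, $p=\prod_jp_j$ satisfies
\[
  |p|\le\kappa^{D_{i-1}}\cdot2(2e\kappa)^{-2D_{i-1}}\le1/e .
\]
Its degree is less than $D_k$, and $D_i\le3\sqrt{\gamma_i}\ln(2e\kappa)D_{i-1}$.
PCG does at least as well as the residual polynomial $p^{\lceil\ln(1/\epsilon)\rceil}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\Phi=\sqrt{\log n\cdot\log(\rho\log n)}\,\log\log n$.
Apply Theorem~\ref{thm:spectrum} with $\ell$ the least power of two exceeding $\Phi$,
and scale $T$ so that the smallest nonzero eigenvalue is $1$.
Then $\ell$ and $\ln\kappa$ are $\log^{O(1)}n$.
The logarithm of the product in Lemma~\ref{lem:cg} is
\[
  O\!\left(\ell+\Big(1+\frac{(\log\log n)^2\log n}{\ell}\Big)\log(\rho\log n)\right)=O(\Phi).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Scale $T$ so that $\lambda_{n-1}=1$.
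Then $L_T\le L_G$, so every tree weight is at most $2d$.
The tree path between opposite corners contains $q$ edge-disjoint subpaths of
$\lfloor N/q\rfloor$ edges.
Let $b_i$ be the demand of a unit flow along the $i$th, and let $b=\sum_it_ib_i$.
Then $b^T\pinv{L_T}b\ge N\norm t^2/(4dq)$.
Effective resistances in $\Gamma_N$ are $O(\log N)$~\cite{CRRST}, so
$b^T\pinv{L_G}b\le Cq\norm t^2\log N$.
These vectors $b$ form a space of dimension $q$, and the claim follows from the
Courant--Fischer theorem.
\end{proof}

\section{Schedules}\label{sec:schedules}

We obtain Lemma~\ref{lem:band} by repeating one operation, which makes the inside of
every cube much heavier than the edges between cubes.
Let $\Lambda$ be a sufficiently large integer, depending only on $d$.

\begin{lemma}\label{lem:decouple}
Let $h$ be a power of two.
Every grid whose side is a multiple of $2^h$ has a schedule of at most $\log_2h+3$
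steps and width $(2h)^{O(1)}$ that ends with weight $\Lambda^h$ on the edges inside
dyadic cubes of side $2^h$, and weight $1$ on all other edges.
\end{lemma}

Once two scales have been separated in this way, we can work on both at the same time.
This is why $1+\log_2\ell$ rounds suffice to separate $\ell$ scales.
Here and below, the \emph{Poincar\'e inequality} is the fact that, on a box with sides
at most $w$, a function of mean zero has squared norm at most $Cw^2$ times its
Laplacian form.

\begin{proof}[Proof of Lemma~\ref{lem:band}]
The \emph{level} of an edge is the largest $i$ such that its ends lie in different
dyadic cubes of side $2^i$.
For $h=\ell,\ell/2,\dots,1$, let $W_h$ give an edge of level $i<\ell$ the weight
\[
  W_h(i)=\Lambda^{2\ell-h-h\lfloor i/h\rfloor},
\]
and give the other edges weight $1$.
Lemma~\ref{lem:decouple} takes us from unit weights to $W_\ell$.
The weighting $W_h$ arises from $W_{2h}$ by multiplying by $\Lambda^h$ the levels
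$i<\ell$ with $\lfloor i/h\rfloor$ even.

We first record a block decomposition.
Let $t$ divide $\ell$.
For $j<\ell/t$, \emph{stratum} $j$ consists of the edges with levels in
$[tj,t(j+1))$, and $V_j$ is the space of functions that are constant on dyadic cubes of
side $2^{tj}$ and have mean zero on those of side $2^{t(j+1)}$.
Stratum $\ell/t$ consists of the remaining edges, and $V_{\ell/t}$ of the functions
constant on dyadic cubes of side $2^\ell$.
Every $x$ is uniquely $\sum_jx_j$ with $x_j\in V_j$.

Given nonnegative weights, let $E_j$ be the part of their Laplacian on stratum $j$.
It vanishes on $V_i$ for $i>j$.
Suppose that
\begin{equation}\label{eq:sep}
  E_j\le16^{i-j}E_i\quad\text{on }V_i,\quad\text{for all }i<j.
\end{equation}
Then $|E_j(x)^{1/2}-E_j(x_j)^{1/2}|\le\sum_{i<j}4^{i-j}E_i(x_i)^{1/2}$.
Since $\sum_{k\ge1}4^{-k}=1/3$, Young's inequality gives
\begin{equation}\label{eq:blocks}
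  \sum_jE_j(x)\approx_3\sum_jE_j(x_j).
\end{equation}
To check~\eqref{eq:sep}, write $\norm x_*^2$ for the sum of the squared values of
$x\in V_i$, taking one value from each cube of side $2^{ti}$.
With unit weights, the Poincar\'e inequality gives
$E_i(x)\ge c\,4^{-t}2^{ti(d-1)}\norm x_*^2$, while
$E_j(x)\le C\,2^{ti(d-1)}\norm x_*^2$.
So~\eqref{eq:sep} holds if, for $i<j$, the weights in stratum $i$ exceed those in
stratum $j$ by a factor of at least $\Lambda^{t(j-i)/2}$.

To pass from $W_{2h}$ to $W_h$, take $t=2h$.
When the cubes of side $2^{tj}$ are contracted, stratum $j<\ell/t$ becomes a disjoint
union of grids of side $2^{2h}$, whose edges are bundles of equal size and weight.
Run the schedule of Lemma~\ref{lem:decouple}, with cubes of side $2^h$, in all of these
grids and all of these strata simultaneously.
That is, multiply the weight of each edge by the weight that the schedule gives its
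bundle.
This ends at $W_h$.

The multipliers lie in $[1,\Lambda^h]$, and in $W_{2h}$ consecutive strata differ by a
factor of at least $\Lambda^{2h}$.
Hence~\eqref{eq:blocks} holds at every step.
On the last block nothing changes.
Each other block is a direct sum of scaled copies of the form in
Lemma~\ref{lem:decouple}.
By (F1), the simultaneous schedule has width $(2h)^{O(1)}$.
Concatenating the rounds, and adding trivial steps if necessary, proves (a).

For (b), in each dyadic cube of side $2^{i+1}\le2^\ell$ choose $2^d-1$ edges of level
$i$ that connect its $2^d$ children.
Give them weight $2^{i(d-1)}W_1(i)$, and let $F$ be the resulting forest.
Take $t=1$.
On $V_i$ with $i<\ell$, stratum $i$ of $F$ and stratum $i$ of $W_1$ both give forms
within a constant factor of $2^{i(d-1)}W_1(i)\norm x_*^2$.
For $j>i$, stratum $j$ of $F$ gives at most $C(2^{d-1}/\Lambda)^{j-i}$ times this.
So~\eqref{eq:blocks} holds for both $F$ and $W_1$.
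Their blocks agree up to constants, except for the last, where $L_F$ vanishes.
Now (F1) gives (b).
\end{proof}

\section{Decoupling}\label{sec:decoupling}

It remains to prove Lemma~\ref{lem:decouple}.
Raising all the weights in one step would spread the eigenvalues over a range
exponential in $h$.
We first raise a tree of small cubes that shrink toward the faces, as in Whitney's
decomposition~\cite{Whitney}, and then join them up in $\log_2h$ steps.
That the first step is cheap follows from an extension estimate of the kind used in
domain decomposition~\cite{BPS}.
Clustering caused by high-contrast inclusions was studied in~\cite{GH}.

If $h<8$, a single step has constant width.
So let $h\ge8$, and put $s=2^h$, $\mu=\Lambda^{h/2}$ and $M=\mu^2$.
By the choice of $\Lambda$, the number $\mu$ exceeds every fixed power of $s$ that
occurs below.
We write $\gamma$ for quantities of size $h^{O(1)}$, which may change from line to
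line.
Distances are measured in $\ell_\infty$.

Call the dyadic cubes of side $s$ \emph{cells}.
The Laplacian with unit weights is $E=\Ein+\Ecut$, where $\Ein$ comes from the edges
inside cells.
Picture each vertex at the center of a unit cube, so that dyadic cubes are solid cubes.
A \emph{boundary cube} is a dyadic cube $Q$ of side $w\ge16$ that lies in a cell and
touches the boundary of that cell.
Its \emph{generation} is $\log_2(s/w)\in\{0,\dots,h-4\}$, and we put $\sigma_Q=w^{d-2}$.
The boundary cubes in a cell form a tree under inclusion, with the cell as its root.
Write $p(Q)$ for the parent of $Q$.
Two boundary cubes are \emph{mirrors}, $Q\sim Q^*$, if they have the same side, share a
$(d-1)$-dimensional face and lie in different cells.

The \emph{middle} of $Q$ is the concentric cube of side $w/3$.
The middles of $Q$ and $p(Q)$ meet at one corner and lie in opposite orthants there.
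The two vertices of these middles nearest to that corner differ by one in each
coordinate.
Join them by a lattice path of $d$ edges, starting from the parent.
Call its last edge the \emph{bridge} of $Q$, and the rest of it a \emph{stub} of $p(Q)$.
The \emph{island} of a boundary cube is the subgraph induced by its middle, together
with its stubs.

If neither of two boundary cubes is the parent of the other, then their middles are at
distance at least $w/6$, where $w$ is the larger side.
This is clear if the cubes are disjoint.
If they are nested, the larger middle is at distance at least $w/3$ from the boundary
of the cell, and the smaller lies within $w/6$ of it.
It follows that the islands are pairwise disjoint, and that
\begin{equation}\label{eq:apart}
\begin{minipage}{0.85\textwidth}
vertices $x,y$ of different islands satisfy $|x-y|\ge cw$, unless the cubes are parent
and child, in which case $|x-y|\ge c|x-\xi|$ for the common corner $\xi$ of their
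middles.
\end{minipage}
\end{equation}

Let $\Eisl$ be the part of $E$ on the edges of islands, and let $J$ be the Laplacian of
the bridges, with weight $\sigma_Q$ on the bridge of $Q$.
Let $Z$ be the space of functions that are constant on each island.
For $z\in Z$ with island values $z_Q$, we have
\[
  J(z)=\sum_Q\sigma_Q(z_Q-z_{p(Q)})^2,
  \qquad\text{and we define}\qquad
  R(z)=\sum_{Q\sim Q^*}\sigma_Q(z_Q-z_{Q^*})^2 .
\]

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] On $Z$, we have $J\le\gamma\Ein$, $R\le\gamma E$ and $\Ecut\le C(\Ein+R)$.
\item[(b)] There is a subspace $U\subseteq Z$, containing a function with any
  prescribed island values, on which $\Ein\le\gamma J$.
\item[(c)] There is a subspace $Y$, with $Y+Z$ the whole space, on which
  $E\le\gamma\Eisl$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An island fills a constant fraction of its cube.
By the Poincar\'e inequality, each term of $J$ is therefore at most $C$ times the part
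of $E$ inside $p(Q)$, and each term of $R$ is at most $C$ times the part inside
$Q\cup Q^*$.
Each edge is counted $O(h)$ times.
Every edge between cells joins two mirrors of side $16$, and comparing its ends with
their island values gives the last inequality.

For (b) and (c) we use the following cutoff.
Given disjoint vertex sets $X$ and $X'$, put
\[
  \phi=\frac{\dist(\cdot,X')}{\dist(\cdot,X)+\dist(\cdot,X')} .
\]
It equals $1$ on $X$ and $0$ on $X'$.
Suppose that a set $\Xi$ satisfies $|x-y|\ge c\dist(x,\Xi)$ for all $x\in X$ and
$y\in X'$.
By the triangle inequality, the denominator at $v$ is then at least
$c'(1+\dist(v,\Xi))$.
So $\phi$ changes by at most $C/(1+\dist(v,\Xi))$ along any edge at $v$.

(b) Let $Q$ be a boundary cube of side $w$ that is not a cell.
Define $\phi_Q$ on the cell of $Q$ as follows.
Let $X$ consist of the islands of $Q$ and its descendants, and let $X'$ consist of the
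other islands of the cell and its vertices outside $Q$.
Let $\Xi$ consist of the $(d-2)$-dimensional faces of $Q$ and the corner at the bridge
of $Q$.

If $y$ is in the island of an ancestor, the required inequality follows
from~\eqref{eq:apart}.
Otherwise $y$ lies beyond a face $\Phi$ of $Q$ that is not on the boundary of the cell.
Let $x$ be in the island of a cube of side $w'$.
Then $\dist(x,\Phi)\ge cw'$, and $x$ is within $w'$ of a face $\Phi'$ of $Q$ on the
boundary of the cell.
If $\Phi'$ is perpendicular to $\Phi$, then $\dist(x,\Phi\cap\Phi')\le C\dist(x,\Phi)$.
If it is opposite to $\Phi$, then $\dist(x,\Phi)\ge cw$.
The inequality holds in both cases.

Since $\Xi$ has codimension at least two, summing the squared differences gives
$\Ein(\phi_Q)\le Ch\sigma_Q$.
On each cell, define $z$ to be the value prescribed for the root plus
$\sum_Q(z_Q-z_{p(Q)})\phi_Q$.
This has the prescribed island values.
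Within one generation the $\phi_Q$ have disjoint supports, so the Cauchy--Schwarz
inequality over the generations gives $\Ein(z)\le Ch^2J(z)$.

(c) Take a function on the island of $Q$, and subtract its mean over the middle.
Let $e$ be its value of $\Eisl$.
Extend it from the middle to all of $Q$ by reflections, obtaining a function $y$ whose
Laplacian form on $Q$ is at most $Ce$.

Let $\xi$ be a corner of the middle, let $D_i$ be the box of vertices of $Q$ within
$2^i$ of $\xi$, and let $m_i$ be the mean of $y$ on $D_i$.
The Poincar\'e inequality gives $(m_i-m_{i+1})^2\le C2^{i(2-d)}e$, and it bounds the
square of the mean on $Q$ by $Cw^{2-d}e$.
As $d\ge2$, we get $m_i^2\le Ch^22^{i(2-d)}e$, and then
$\sum_{v\in D_i}y_v^2\le Ch^24^ie$.
Summing over $i$,
\[
  \sum_{v\in Q}\frac{y_v^2}{(1+|v-\xi|)^2}\le Ch^3e .
\]

Now take the cutoff $\phi$ in which $X$ is the island of $Q$, and $X'$ consists of the
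other islands and all vertices outside $Q$.
By~\eqref{eq:apart}, we may take $\Xi$ to be the set of corners of the middle.
The last display then gives $E(\phi y)\le Ch^3e$.
Resetting the $O(1)$ stub vertices to their given values changes each by
$O(\sqrt e)$, and so preserves this bound.

We have extended the function linearly to one that is supported in $Q$ and vanishes on
the other islands.
Let $Y$ be the space of sums of such extensions over all $Q$.
The Cauchy--Schwarz inequality over the generations gives $E\le Ch^4\Eisl$ on $Y$.
\end{proof}

We raise the bridges in groups.
For $\tau=1,2,4,\dots,h/2$, let $\mathcal F_\tau$ be the set of boundary cubes whose
generation is an odd multiple of $\tau$.
For $z\in Z$, let $f_\tau(z)$ be the vector with entries
$\sqrt{\sigma_Q}\,(z_Q-z_{p(Q)})$, $Q\in\mathcal F_\tau$.
Let $Z_\tau\subseteq Z$ be the space in which $z_Q=z_{p(Q)}$ whenever the generation of
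$Q$ is not a multiple of $\tau$.
The next lemma says that a group sees only two scales.

\begin{lemma}\label{lem:twoscales}
For each $\tau$ there is an orthogonal projection $\Pi$ such that
\[
  \Psi(f):=\min\{E(z):z\in Z_\tau,\ f_\tau(z)=f\}
  \;\approx_\gamma\;\norm f^2+2^\tau\norm{\Pi f}^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geometry}(a) and (b), we may replace $E$ by $J+R$ and minimize over
the island values only.
Let $R_g$ be the part of $R$ in generation $g$.
The parents of mirrors are mirrors, and each pair of mirrors has $2^{i(d-1)}$ pairs of
mirrors $i$ generations below it.
Hence
\begin{equation}\label{eq:double}
  R_{g+i}=2^iR_g\quad\text{if the cubes of generation $g+i$ inherit their values from
  generation $g$.}
\end{equation}
A \emph{class} is a connected component of the relation $\sim$.
In a positive generation, a class has at most $2^d$ members.

For $Q\in\mathcal F_\tau$, let $\widehat Q$ be its ancestor $\tau$ generations up, so
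that $z_{p(Q)}=z_{\widehat Q}$ on $Z_\tau$.
Let $\mathcal K$ be the space of vectors
\[
  f_Q=\sqrt{\sigma_Q}\,(a_Q-b_{\widehat Q}),
\]
where $a$ is constant on classes and $b$ is arbitrary.
Let $\Pi$ be the projection onto $\mathcal K^\perp$.

For the lower bound, first note that $J\ge\norm f^2$.
A generation $g$ in $\mathcal F_\tau$ passes its values down for
$\min(\tau-1,h-4-g)\ge\tau-4$ generations.
So~\eqref{eq:double} gives $R\ge2^{\tau-4}\sum_gR_g$, the sum being over these $g$.
Taking $a$ to be the class averages of $z$, and $b=z$, shows that
$\norm{\Pi f}^2\le C\sum_gR_g$.

For the upper bound, it suffices to prove that $\Psi(f)\le\gamma2^\tau\norm f^2$ for
all $f$, and that $\Psi(f)\le\gamma\norm f^2$ for $f\in\mathcal K$.
The space $\mathcal K$ is a direct sum over generations.
At the cost of a factor $h$, we may thus assume that $f$ is supported on one generation
$g$.

For the first claim, give the value $f_Q/\sqrt{\sigma_Q}$ to each $Q$ of generation $g$
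and to its descendants before generation $g+\tau$.
Give the value $0$ to all other cubes.
The descendants of $Q$ in generation $g+\tau$ have total $\sigma$-weight at most
$2d\,2^\tau\sigma_Q$, so $J\le C2^\tau\norm f^2$.
By~\eqref{eq:double}, $R\le2^\tau R_g\le C2^\tau\norm f^2$.

For the second claim, represent $f$ by $a$ and $b$.
If $g>\tau$, subtract from $b$ its class averages and adjust $a$ to match.
This keeps $a$ constant on classes.
Give the value $a_Q$ to each $Q$ of generation $g$ and to all its descendants.
Give the value $b_P$ to each $P$ of generation $g-\tau$ and to its descendants before
generation $g$.
Give the value $0$ to all earlier cubes.
Only the generations $g-\tau,\dots,g-1$ contribute to $R$, so $R\le2^\tau R_{g-\tau}$.
For mirrors $Q\sim Q^*$ of generation $g$ we have $a_Q=a_{Q^*}$, and therefore
\[
  2^\tau R_{g-\tau}=\sum_{Q\sim Q^*}\sigma_Q\big(b_{\widehat Q}-b_{\widehat{Q^*}}\big)^2
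  =\sum_{Q\sim Q^*}(f_Q-f_{Q^*})^2\le C\norm f^2 .
\]
Finally, $J=\norm f^2$ if $g=\tau$.
Otherwise $J=\norm f^2+\sum_P\sigma_Pb_P^2\le\norm f^2+CR_{g-\tau}$, because $b$ has
mean zero on each class.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
The schedule has four stages.
\begin{enumerate}
\item Raise the edges of the islands to $M$.
\item For $\tau=1,2,4,\dots,h/2$ in turn, add $\mu\sigma_Q$ to the bridge of each
  $Q\in\mathcal F_\tau$.
\item Add $\mu-1$ to every edge that is inside a cell but not in an island.
\item Raise every edge inside a cell to $M$.
\end{enumerate}
The weights never decrease, as $\mu+\mu\sigma_Q\le M$.
There are $\log_2h+3$ steps, and it remains to bound their width.

Stage 1 passes from $E$ to $E+(M-1)\Eisl$.
These forms agree on $Z$, and on $Y$ the second is at least $M/\gamma$ times the first.
So (F2) applies with $t=M$.

In stages 2 and 3, we may restrict all forms to $Z$.
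Indeed, each is $M\Eisl+A$, where $A$ has weights at most $2\mu s^d$ and avoids the
edges of islands.
Write $x=y+z$, where $z\in Z$ and $y$ is supported on the islands with mean zero on
each.
Then $A(y)\le\mu s^{O(1)}\Eisl(y)\le M\Eisl(y)$, and hence
\[
  M\Eisl(x)+A(x)\approx_3M\Eisl(y)+A(z).
\]
The first block does not change during these stages, so (F1) justifies the restriction.

On $Z$, the step of stage 2 for $\tau$ adds $\mu\norm{f_\tau}^2$ to $E+\mu J'$, where
$J'$ is the part of $J$ already raised.
By (F3), its eigenvalues are $1$ and the numbers $1+\mu/\nu$, where $\nu$ is an
eigenvalue of
\[
  \Psi'(f)=\min\{E(z)+\mu J'(z):z\in Z,\ f_\tau(z)=f\}.
\]
Since $J'$ vanishes on $Z_\tau$, we have $\Psi'\le\Psi$.
Conversely, given $z\in Z$, let $z'\in Z$ vanish on the root islands and off the
islands, have the same differences as $z$ across the bridges already raised, and have
difference zero across the others.
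Then $E(z')\le s^{O(1)}J'(z)\le\mu J'(z)$.
Also $z-z'\in Z_\tau$ and $f_\tau(z-z')=f_\tau(z)$.
Thus $\Psi\le2\Psi'$.
By Lemma~\ref{lem:twoscales}, every $\nu$ is within a factor $\gamma$ of $1$ or of
$2^\tau$.
So three intervals of width $\gamma$ cover the spectrum of the step.

On $Z$, stage 3 passes from $E+\mu J$ to $\Ecut+\mu\Ein+\mu J$.
On $U$, the second form is at most $\gamma$ times the first, by
Lemma~\ref{lem:geometry}(b).
On functions that vanish on the islands, $J=R=0$, so $E\le C\Ein$ by
Lemma~\ref{lem:geometry}(a).
There the second form is at least $\mu/C$ times the first.
These two spaces span $Z$, so (F2) applies with $t=\mu$.

Stage 4 passes from
\[
  A=\Ecut+\mu\Ein+\mu J+(M-\mu)\Eisl\qquad\text{to}\qquad B=\Ecut+M\Ein,
\]
and $A\le B\le\mu A$.
Consider first the sums of an element of $Y$ and a function that is constant on each
cell.
These satisfy $\Ein\le\gamma\Eisl$, and so $B\le\gamma A$.
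Consider next the functions in $Z$ that vanish on the root islands.
These satisfy $\Eisl=0$, $J\le\gamma\Ein$ and $\Ecut\le s^{O(1)}\Ein\le\mu\Ein$.
Hence $A\le\gamma\mu\Ein\le(\gamma/\mu)B$.
The two spaces together span everything, so (F2) applies with $t=\mu$.
\end{proof}

\end{document}
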